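\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,setspace,titlesec,float}
\usepackage[round]{natbib}
\usepackage{hyperref}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bfseries Sharp Bounds at a Fixed Cross-World Correlation\\ via an Outcome-Flipping Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the sharp bounds of Tian, Liu, Liu and Wu for the average treatment effect (ATE) and the local average treatment effect (LATE) in a binary instrumental variable model where the correlation between the two potential treatments is fixed. The probability of each potential outcome exceeds an elementary lower bound by one latent mass plus the smallest of three others. Flipping that potential outcome on part of the population removes the excess and changes neither the observed distribution nor the correlation. This one observation proves validity and sharpness at both ends of both intervals. It requires no linear programming, no description of the set of compatible distributions, and no separate treatment of empty principal strata.
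\end{abstract}

\onehalfspacing

\section{Introduction}

When participants in a randomized experiment may depart from their assigned treatment, the assignment serves as an instrumental variable (IV) for the treatment received. Random assignment and the exclusion restriction then bound the average treatment effect (ATE) \citep{BP97}. If there are no defiers, they also identify the local average treatment effect (LATE) \citep{IA94}. \citet{TLLW26} allow defiers and fix the correlation $\rho$ between the potential treatments $T(0)$ and $T(1)$. Their main results give the sharp identified intervals for the ATE and the LATE, each endpoint being the maximum or minimum of nine expressions.\footnote{These are their Theorems 1 and 2. They are numbered 2 and 3 in the version of that paper that also contains a theorem on the feasible range of $\rho$.}

In this article, we prove both results in full from a single lemma. The substantive part of such a result is sharpness, which is usually shown by constructing an extremal latent distribution from the observed probabilities and checking that it is legitimate. The hypotheses, however, already supply one legitimate distribution, namely the one that generated the data. We move that distribution to the bound by flipping potential outcomes, which can be done without knowing what it is.

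The argument simplifies the derivation in two ways. First, validity and sharpness come from the same identity. It writes the distance to the bound in terms of probabilities of latent events, so the distance is nonnegative, and it shows which mass must be moved to make the distance zero. The only nonnegativity check is that the least of three numbers can be subtracted from each of them. Second, one lower bound suffices for all four endpoints. Upper bounds follow by taking complements, and the distributions that are extremal for the ATE are also extremal for the LATE.

Three lines of earlier work are relevant. The first bounds the ATE with no restriction on compliance. \citet{R89} and \citet{M90} gave the first bounds, and \citet{BP97} found the sharp ones by linear programming. \citet{RR14} wrote each sharp endpoint as a sum of separate bounds for the two potential outcomes. \citet{FS20} derived the bounds by partitioning a counterfactual event according to potential treatments and passing to complements, obtaining sharpness from agreement with the known bounds. We borrow the separation, the partition and the use of complements.

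The second line fixes the proportions of the principal strata, which is equivalent to fixing $\rho$. The closest work, and the simplest earlier route to these bounds that we know, is \citet{RR10}. They characterize all compatible counterfactual distributions through the mixture equations that link the strata to the data, and deduce bounds on the ATE and the LATE as functions of the stratum proportions. That the two potential outcomes can be varied separately once these proportions are fixed is due to them. \citet{N21} and \citet{KWC24} extend the mixture analysis to general outcomes, and \citet{HLM17} work under mean independence.

The third line uses such bounds for sensitivity analysis, indexed by the defier share \citep{N21,P26} or by $\rho$ \citep{TLLW26}. The bounds below are therefore not new, and our contribution is their proof. We have not seen the supplement containing the proofs of \citet{TLLW26}, and we use no result from it or from any other cited work. Remark~\ref{rem:compare} compares our proof with the mixture approach.

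Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the lemma and the two theorems, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. Proofs are in the appended Supplementary Material, where Section~\ref{sec:proof} contains the whole of the main argument.

\section{Setup}\label{sec:setup}

The assignment $Z$, the treatment $T$ and the outcome $Y$ take values in $\{0,1\}$. They are related to the binary potential treatments $T(z)$ and potential outcomes $Y(t,z)$ by $T=T(Z)$ and $Y=Y(T,Z)$. The principal stratum is $G=(T(0),T(1))$. Its values $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ label never-takers, compliers, defiers and always-takers.

\begin{assumption}[Exclusion Restriction]\label{as:er}
For each $t$, the variable $Y(t,z)$ does not depend on $z$. We denote it by $Y(t)$.
\end{assumption}

\begin{assumption}[Random Assignment]\label{as:ra}
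The assignment $Z$ is independent of $(G,Y(0),Y(1))$ and takes each value with positive probability.
\end{assumption}

The ATE and the LATE are
\[
\tau=\E[Y(1)-Y(0)],\qquad \tau_c=\E[Y(1)-Y(0)\mid G=(0,1)].
\]
In the notation of \citet{TLLW26}, put $p_{yt|z}=\Pr(Y=y,T=t\mid Z=z)$ and $\lambda_z=\Pr(T=1\mid Z=z)$, and set
\[
\Delta_T=\lambda_1-\lambda_0,\qquad
\Delta_Y=\E[Y\mid Z=1]-\E[Y\mid Z=0],\qquad
\gamma=\sqrt{\lambda_0(1-\lambda_0)\lambda_1(1-\lambda_1)}.
\]
We keep their convention $\Delta_T>0$. The correlation of $T(0)$ and $T(1)$ is defined only if $\gamma>0$, which we therefore assume.

\section{Partial Identification by Flipping Potential Outcomes}\label{sec:main}

We first express the identification problem in terms of latent distributions. We then state the lemma and the bounds that follow from it.

\subsection{Fixed Correlation and Compatible Laws}

\begin{assumption}[Fixed Cross-World Correlation]\label{as:rho}
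The correlation of $T(0)$ and $T(1)$ equals a given number $\rho$.
\end{assumption}

Since $\E[T(z)]=\lambda_z$, Assumption~\ref{as:rho} is equivalent to prescribing the proportions $\pi_{ij}=\Pr(G=(i,j))$ as
\begin{equation}\label{eq:strata}
\pi_{11}=\lambda_0\lambda_1+\rho\gamma,\quad
\pi_{10}=\lambda_0-\pi_{11},\quad
\pi_{01}=\lambda_1-\pi_{11},\quad
\pi_{00}=1-\lambda_0-\lambda_1+\pi_{11}.
\end{equation}
Write $\pi_c=\pi_{01}$ and $\pi_d=\pi_{10}$, so that $\pi_c=\Delta_T+\pi_d>0$.

Call a law of $(G,Y(0),Y(1))$ \emph{compatible} if it has the proportions \eqref{eq:strata} and satisfies
\begin{equation}\label{eq:compatible}
\Pr(T(z)=t,\ Y(t)=y)=p_{yt|z}\qquad\text{for all }y,t,z.
\end{equation}
Every model that satisfies Assumptions~\ref{as:er}--\ref{as:rho} and reproduces the data has a compatible law. Conversely, a compatible law gives such a model when we set $Y(t,z)=Y(t)$ and draw $Z$ independently from its observed distribution. The sharp identified set of an estimand is thus its set of values over compatible laws.\footnote{Equation \eqref{eq:compatible} needs only that $Z$ be independent of each pair $(T(z),Y(t))$. The results therefore also hold under this weaker form of random assignment.}

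Under Assumptions~\ref{as:er}--\ref{as:rho} the true law is compatible, and this is the only existence statement that the main argument uses. For completeness, we also record which values of $\rho$ can occur. The result is due to \citet{RR10}; see also \citet[Proposition 1]{KWC24}. A proof is in Section~\ref{sec:feasible}.

\begin{proposition}[Feasible Correlations]\label{prop:feasible}
Given $\rho$, define $\pi_d$ by \eqref{eq:strata}. A compatible law exists if and only if
\[
\max\Bigl\{0,\ \max_{y,t}\,(p_{yt|1-t}-p_{yt|t})\Bigr\}\le \pi_d\le\min\{\lambda_0,\,1-\lambda_1\}.
\]
\end{proposition}

At any other value of $\rho$, the data refute the assumptions and the identified sets are empty.

\subsection{The Slack and Its Removal}

For $y,t\in\{0,1\}$, define the identified quantities
\begin{equation}\label{eq:AB}
A_{yt}=\max\bigl\{p_{yt|1-t},\ \ p_{yt|t},\ \ p_{yt|0}+p_{yt|1}-\pi_{tt}\bigr\},
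\qquad B_{yt}=A_{yt}-p_{yt|1-t}.
\end{equation}
The number $A_{yt}$ is a natural lower bound for $\Pr(Y(t)=y)$. Each arm of the experiment reveals a part of the event $\{Y(t)=y\}$, and the two parts can overlap only within the stratum $(t,t)$.

To measure the slack in this bound, fix $(y,t)$ and consider one event in each stratum:
\begin{align*}
E_0&=\{G=(1-t,1-t),\ Y(t)=y\}, & E_1&=\{G=(0,1),\ Y(t)=y\},\\
E_2&=\{G=(1,0),\ Y(t)=y\}, & E_3&=\{G=(t,t),\ Y(t)\ne y\}.
\end{align*}
Let $e_j=\Pr(E_j)$ and $m=\min\{e_1,e_2,e_3\}$.

\begin{lemma}[Slack and Flip]\label{lem:flip}
Fix $(y,t)$ and a compatible law.
\begin{enumerate}[label=(\roman*)]
\item We have $\Pr(Y(t)=y)=A_{yt}+e_0+m$ and $\Pr(Y(t)=y,\ G=(0,1))=B_{yt}+m$.
\item Some compatible law with the same distribution of $(G,Y(1-t))$ has $e_0=m=0$.
\end{enumerate}
\end{lemma}

The law in (ii) is obtained by flipping $Y(t)$ on all of $E_0$ and on mass $m$ of each of $E_1$, $E_2$ and $E_3$. The change on $E_0$ is invisible because its members never receive treatment $t$. The other changes cancel in each arm: the cell $\{Y=y,T=t\}$ loses mass $m$ of compliers or of defiers, and gains mass $m$ from the stratum $(t,t)$.

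\subsection{Sharp Bounds for the ATE}

Because the outcomes are binary,
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau&=\Pr(Y(1)=1)+\Pr(Y(0)=0)-1\\
&=1-\Pr(Y(1)=0)-\Pr(Y(0)=1).
\end{aligned}
\end{equation}
Each endpoint is therefore a matter of making two probabilities small, one for each potential outcome.

\begin{theorem}[Sharp Bounds for the ATE]\label{thm:ate}
Under Assumptions~\ref{as:er}--\ref{as:rho}, the sharp identified set of $\tau$ is the closed interval with endpoints
\[
L_\tau(\rho)=A_{11}+A_{00}-1,\qquad U_\tau(\rho)=1-A_{01}-A_{10}.
\]
\end{theorem}

A sum of two maxima of three terms is a maximum of nine terms. These are exactly the terms of \citet{TLLW26}, as Table~\ref{tab:ate} records. Also, $\pi_{00}$ and $\pi_{11}$ increase with $\rho$, so each $A_{yt}$ is nonincreasing in $\rho$ and the intervals are nested. If $\rho$ is only known to lie in a feasible range $[\rho_l,\rho_u]$, the identified set is consequently the interval at $\rho_u$.

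\subsection{Sharp Bounds for the LATE}

Equation \eqref{eq:tau} also holds conditionally on being a complier, and the second identity in Lemma~\ref{lem:flip}(i) then applies.

\begin{theorem}[Sharp Bounds for the LATE]\label{thm:late}
Under Assumptions~\ref{as:er}--\ref{as:rho}, the sharp identified set of $\tau_c$ is the closed interval with endpoints
\[
L_{\tau_c}(\rho)=\frac{B_{11}+B_{00}}{\pi_c}-1,\qquad
U_{\tau_c}(\rho)=1-\frac{B_{01}+B_{10}}{\pi_c}.
\]
\end{theorem}

Table~\ref{tab:late} gives the nine-term form. The proof shows in addition that one law attains both lower endpoints and one law attains both upper endpoints.

\begin{remark}[Comparison with the Mixture Approach]\label{rem:compare}
In the approach of \citet{RR10}, \citet{N21} and \citet{KWC24}, a candidate outcome distribution in one stratum determines those in two others through the mixture equations. One finds the two-sided constraints under which all three are probability distributions, intersects these constraints, and substitutes the extreme candidates into each estimand. Solving the equations involves division by stratum proportions, so empty strata need attention; \citet[Section 4]{KWC24}, for example, treat boundary defier shares separately.

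The flip moves along the degrees of freedom that this approach parametrizes, but we never solve for them or determine their range. The starting law satisfies every constraint, and the step $m$ stops when the first of the three events is exhausted, as in the ratio test of the simplex method. Nor do we need to know which event that is, so there are no cases. The mixture approach yields more than the theorems require, namely a description of the compatible laws, and the saving comes from omitting that description.
\end{remark}

\section{Numerical Illustration}\label{sec:example}

Consider a hypothetical population of 15 never-takers, 45 compliers, 10 defiers and 30 always-takers. Then $\lambda_0=0.40$, $\lambda_1=0.75$ and $\rho=0$. Table~\ref{tab:example} specifies its potential outcomes and shows the two flips that lead to the lower endpoints.

\begin{table}[H]
\centering
\caption{Numbers of individuals before and after flipping}\label{tab:example}
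\begin{tabular}{lccccc}
\toprule
Event & Never-takers & Compliers & Defiers & Always-takers & Total\\
\midrule
$Y(1)=1$ & $5\to0$ & $30\to26$ & $6\to2$ & $26\to30$ & $67\to58$\\
$Y(0)=0$ & $7\to10$ & $25\to22$ & $3\to0$ & $12\to0$ & $47\to32$\\
\bottomrule
\end{tabular}
\end{table}

In the first row $m=\min\{0.30,0.06,0.04\}=0.04$, and the cells $p_{11|0}=0.32$ and $p_{11|1}=0.56$ are preserved. In the second row $m=\min\{0.25,0.03,0.08\}=0.03$, and the cells $p_{00|0}=0.32$ and $p_{00|1}=0.10$ are preserved. The new totals correspond to $A_{11}=0.58$ and $A_{00}=0.32$. The ATE falls from $0.14$ to its lower bound $-0.10$, and the LATE falls from $2/9$ to its lower bound $1/15$. The flips for the complementary events give the upper bounds $0.53$ and $7/15$.

\section{Conclusion}\label{sec:conclusion}

At a fixed cross-world correlation, the sharp bounds for the ATE and the LATE reduce to one three-term inequality whose slack can be removed without affecting the data. The cancellation behind the flip uses the fact that, in each arm, exactly two strata receive a given treatment. With more assignment or treatment levels there are more strata, and we leave open which families of flips suffice in that setting.

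\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{table}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetable}{S\arabic{table}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\theHtable}{S\arabic{table}}

\begin{center}
{\LARGE\bfseries Supplementary Material}
\end{center}

\section{Proofs of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
Treatment $t$ is received by the stratum $(t,t)$ in both arms, by compliers in arm $z=t$, and by defiers in arm $z=1-t$. For the fixed pair $(y,t)$, condition \eqref{eq:compatible} therefore reads
\begin{equation}\label{eq:cells}
p_{yt|t}=e_1+\pi_{tt}-e_3,\qquad p_{yt|1-t}=e_2+\pi_{tt}-e_3.
\end{equation}

(i) Put $s=e_1+e_2+\pi_{tt}-e_3$, so that $\Pr(Y(t)=y)=s+e_0$. By \eqref{eq:cells}, the three terms defining $A_{yt}$ are $s-e_1$, $s-e_2$ and $s-e_3$. Hence $A_{yt}=s-m$ and $B_{yt}=e_1-m$, which are the two claims.

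(ii) Replace $Y(t)$ by $1-Y(t)$ on all of $E_0$ and on a part of probability $m$ of each of $E_1,E_2,E_3$. (If $m>0$, select the part of $E_j$ by an independent coin with success probability $m/e_j$.) The four events lie in different strata, so their new probabilities are $0$, $e_1-m$, $e_2-m$ and $e_3-m$. Thus the new $e_0$ and $m$ vanish, and \eqref{eq:cells} still holds. The pair $(G,Y(1-t))$ is untouched, which preserves \eqref{eq:strata} and the cells with treatment $1-t$. The one remaining cell in each arm is preserved because the four cells sum to one.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ate} and~\ref{thm:late}]
Insert Lemma~\ref{lem:flip}(i) into the first line of \eqref{eq:tau} and into its version conditional on $G=(0,1)$. With superscripts indicating the pair $(y,t)$, every compatible law satisfies
\[
\tau-L_\tau(\rho)=e_0^{11}+m^{11}+e_0^{00}+m^{00}\ge0,\qquad
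\tau_c-L_{\tau_c}(\rho)=\frac{m^{11}+m^{00}}{\pi_c}\ge0.
\]
Starting from the true law, apply Lemma~\ref{lem:flip}(ii) with $(y,t)=(1,1)$ and then with $(0,0)$. The second step keeps the distribution of $(G,Y(1))$, so both differences end at zero. The second line of \eqref{eq:tau}, with the pairs $(0,1)$ and $(1,0)$, shows in the same way that both upper bounds hold and are attained.

Finally, a mixture of compatible laws is compatible. Both estimands are linear under such mixing, since $\pi_c$ is fixed, so every intermediate value is attained.
\end{proof}

\section{The Nine-Term Form of the Bounds}\label{sec:nine}

This section checks that our endpoints are those printed by \citet{TLLW26}. By \eqref{eq:strata},
\[
\pi_{tt}=p_{0t|1-t}+p_{1t|1-t}-\pi_d=p_{0t|t}+p_{1t|t}-\pi_c.
\]
Keeping the order of the terms in \eqref{eq:AB}, we obtain
\begin{align*}
A_{yt}&=\max\{p_{yt|1-t},\ \ p_{yt|t},\ \ p_{yt|t}-p_{(1-y)t|1-t}+\pi_d\},\\
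B_{yt}&=\max\{0,\ \ p_{yt|t}-p_{yt|1-t},\ \ \pi_c-p_{(1-y)t|t}\}.
\end{align*}
Row $(i,j)$ of each table takes the $i$th term of the maximum with $t=1$ and the $j$th term of the maximum with $t=0$. The entries are simplified using $\sum_{y,t}p_{yt|z}=1$ and $\pi_c=\Delta_T+\pi_d$. The column ``No.'' gives the position of the entry in their list. Each lower endpoint is the maximum of its column, and each upper endpoint is the minimum.

\begin{table}[H]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\caption{Terms of the ATE bounds}\label{tab:ate}
\begin{tabular}{clclc}
\toprule
$(i,j)$ & Term of $L_\tau(\rho)$ & No. & Term of $U_\tau(\rho)$ & No.\\
\midrule
$(1,1)$ & $p_{11|0}+p_{00|1}-1$ & 4 & $1-p_{01|0}-p_{10|1}$ & 4\\
$(1,2)$ & $-p_{10|0}-p_{01|0}$ & 1 & $p_{00|0}+p_{11|0}$ & 2\\
$(1,3)$ & $\pi_d-p_{10|1}-p_{10|0}-p_{01|0}$ & 7 & $-\pi_d+p_{00|1}+p_{00|0}+p_{11|0}$ & 7\\
$(2,1)$ & $-p_{10|1}-p_{01|1}$ & 2 & $p_{00|1}+p_{11|1}$ & 1\\
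$(2,2)$ & $p_{00|0}+p_{11|1}-1$ & 3 & $1-p_{10|0}-p_{01|1}$ & 3\\
$(2,3)$ & $\pi_d-p_{00|1}+p_{00|0}-2p_{10|1}-p_{01|1}$ & 8 & $-\pi_d+2p_{00|1}+p_{10|1}+p_{11|1}-p_{10|0}$ & 8\\
$(3,1)$ & $\pi_d-p_{10|1}-p_{01|0}-p_{01|1}$ & 6 & $-\pi_d+p_{00|1}+p_{11|0}+p_{11|1}$ & 6\\
$(3,2)$ & $\pi_d-p_{00|1}-p_{10|1}+p_{00|0}-p_{01|0}-p_{01|1}$ & 5 & $-\pi_d+p_{00|1}+p_{10|1}+p_{11|0}+p_{11|1}-p_{10|0}$ & 5\\
$(3,3)$ & $2\pi_d-p_{00|1}-2p_{10|1}+p_{00|0}-p_{01|0}-p_{01|1}$ & 9 & $-2\pi_d+2p_{00|1}+p_{10|1}+p_{11|0}+p_{11|1}-p_{10|0}$ & 9\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[H]
\centering\footnotesize
\caption{Terms of the LATE bounds, multiplied by $\pi_c=\Delta_T+\pi_d$}\label{tab:late}
\begin{tabular}{clclc}
\toprule
$(i,j)$ & Term of $\pi_cL_{\tau_c}(\rho)$ & No. & Term of $\pi_cU_{\tau_c}(\rho)$ & No.\\
\midrule
$(1,1)$ & $-\pi_c$ & 5 & $\pi_c$ & 5\\
$(1,2)$ & $-\pi_c+p_{00|0}-p_{00|1}$ & 7 & $\pi_c+p_{10|1}-p_{10|0}$ & 7\\
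$(1,3)$ & $-p_{10|0}$ & 2 & $p_{00|0}$ & 1\\
$(2,1)$ & $-\pi_c+p_{11|1}-p_{11|0}$ & 8 & $\pi_c+p_{01|0}-p_{01|1}$ & 6\\
$(2,2)$ & $\Delta_Y-\pi_d$ & 9 & $\Delta_Y+\pi_d$ & 9\\
$(2,3)$ & $p_{00|0}+p_{01|0}+p_{11|1}-1$ & 4 & $p_{00|0}+p_{01|0}-p_{01|1}$ & 3\\
$(3,1)$ & $-p_{01|1}$ & 1 & $p_{11|1}$ & 2\\
$(3,2)$ & $p_{00|0}-p_{00|1}-p_{01|1}$ & 3 & $p_{11|1}+p_{10|1}-p_{10|0}$ & 4\\
$(3,3)$ & $\pi_c-p_{10|0}-p_{01|1}$ & 6 & $-\pi_c+p_{00|0}+p_{11|1}$ & 8\\
\bottomrule
\end{tabular}
\end{table}

\section{The Feasible Correlations}\label{sec:feasible}

Theorems~\ref{thm:ate} and~\ref{thm:late} do not depend on this section.

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
For a compatible law, \eqref{eq:cells} gives $p_{yt|1-t}-p_{yt|t}=e_2-e_1\le\pi_d$. The other inequalities say that $\pi_d$, $\pi_{11}$ and $\pi_{00}$ are nonnegative.

Conversely, suppose the inequalities hold, so that \eqref{eq:strata} is a probability vector. Fix $t$ and put $g_y=\max\{0,\,p_{yt|1-t}-p_{yt|t}\}$. The two differences $p_{yt|1-t}-p_{yt|t}$ sum to $-\Delta_T<0$, so at most one $g_y$ is positive. Hence
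\[
g_0+g_1\le\pi_d\le p_{0t|1-t}+p_{1t|1-t},
\]
and we may choose $h_y\in[g_y,\,p_{yt|1-t}]$ with $h_0+h_1=\pi_d$. Give the event $\{Y(t)=y\}$ the masses
\[
h_y,\qquad p_{yt|1-t}-h_y,\qquad p_{yt|t}-p_{yt|1-t}+h_y
\]
in the strata $(1,0)$, $(t,t)$ and $(0,1)$, respectively, and set $Y(t)=0$ in the remaining stratum. These masses are nonnegative, and their sums over $y$ are $\pi_d$, $\pi_{tt}$ and $\pi_c$. They define a law of $(G,Y(t))$ that satisfies \eqref{eq:strata}, and \eqref{eq:compatible} for this $t$. Doing this for $t=0,1$ and taking $Y(0)$ and $Y(1)$ independent given $G$ yields a compatible law.
\end{proof}

\end{document}
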